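# Equilibria Can Fail to Exist in a Coupled Hydrogen and Electricity Market with Semilinear Gas Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Cournot–Nash model of Dvurechensky et al. with the semilinear isothermal Euler equations in place of their viscous linearization. Take any single pipe in subsonic stationary operation, subject to a mild bound on its upward slope, and any time horizon. We construct capacities, pressure bounds and a $C^1$-open set of affine demand curves for which the game has no normalized equilibrium. The number of firms is arbitrary. If only one of them trades hydrogen, there is no generalized Nash equilibrium at all. The cause is that rapid switching of a valve increases friction, which can be profitable. We then restore existence for feasible instances in two ways. On every network, a generic continuous tariff yields a generalized Nash equilibrium. On networks with commensurable pipe lengths, we identify all limits of oscillating strategies and prove that a relaxed equilibrium exists.

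## 1 Introduction

A hydrogen pipeline can serve an electric grid as storage: firms inject gas when renewable power is cheap and withdraw it later. Since they share the pipeline, their competition is a generalized Nash equilibrium problem (GNEP) constrained by a partial differential equation (PDE). Dvurechensky et al. [1] formulated such a game. Their reference model for the gas is the semilinear system ISO2 [2], which they linearize and regularize by viscosity. They point out that the nonlinear friction term puts the existence of equilibria in doubt, and leave this case open.

In this paper, we show that existence does fail, and we give two remedies.

- **Nonexistence (Theorem 3.2).** Consider any single pipe with a subsonic stationary flow and a mild bound on its upward slope, and any horizon. For suitable capacities and pressure bounds, there is a $C^1$-open set of demand curves without a normalized equilibrium. This holds for any number of identical hydrogen traders. If there is one such trader, no generalized Nash equilibrium exists.
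- **Generic existence (Theorem 4.1).** On any network with a nonempty feasible set, a generalized Nash equilibrium exists for a residual set of continuous tariffs on injections and withdrawals.
- **Relaxation (Theorem 4.2).** If the pipe lengths are commensurable, the limits of asymptotically feasible strategies are described exactly by a mean-field version of ISO2. The resulting game has an equilibrium whenever the original feasible set is nonempty.

The mechanism is as follows. A firm expects a period of low prices, during which a bound on the delivery pressure will force it to keep selling. Friction generated beforehand slows the arriving gas and reduces these forced sales. Since friction is convex in the flow, it is generated most cheaply by alternating between a closed and a fully open valve. For the demand curves that we construct, no measurable switching pattern is optimal.

Existing equilibrium results for transient gas markets use linear state equations. This applies to [1, 3] and to the recent hyperbolic theory of Bongarti and Hintermüller [4]. The Nikaido–Isoda argument used in [1] comes from [5] and produces normalized equilibria in the sense of Rosen [6]. For stationary, finite-dimensional gas models, the effect of nonconvexity on competitive equilibria is studied in [7]. Optimal controls for nonlinear gas flow are known to exist when regularity of the controls supplies compactness [8, 9, 10]. Market objectives contain no such regularization. The one-firm case of Theorem 3.2 shows that optimal boundary controls for ISO2 then need not exist, even with strictly concave revenue.

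Several classical ideas enter our proofs. Chattering and relaxed controls go back to Young and Warga [11, 12]; for systems with delays, see [13]. The independence of oscillations carried by two characteristic families is due to Tartar; see [14]. The potential of the Cournot game appears in [15], and Theorem 4.1 adapts the perturbation principles of [16, 17].

Section 2 describes the model. Section 3 proves nonexistence, Section 4 contains the two existence results, and Section 5 concludes.

## 2 Equilibrium model

### 2.1 Network topology

The hydrogen network is a finite connected graph $(\mathcal V,\mathcal E)$, possibly with cycles. Its pipes $e=[0,\ell_e]$ have a common diameter. It meets the electric grid at power-to-gas (PtG) and gas-to-power (GtP) nodes. Each commodity is sold at its own sale nodes, and the horizon is $[0,T]$.

We measure length by the travel time of sound, and we multiply mass flows by the ratio of sound speed to cross-sectional area. Pressure $p$ and flow $q$ then have the same unit, and $q/p$ is the Mach number.

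### 2.2 Agents' decisions and objective

**Decisions.** Firm $i\in\{1,\dots,N\}$ chooses rates $u_i=(g_i,s_i,c_i)$ of generation, sale and conversion. These are measurable functions of time, with values between zero and constant capacities that may depend on the firm.

Given efficiencies $\eta_\nu>0$, the net hydrogen injection $d_{i\nu}$ of firm $i$ equals $\eta_\nu c_{i\nu}$ at PtG nodes, $-\eta_\nu g_{i\nu}$ at GtP nodes, $-\eta_\nu s_{i\nu}$ at hydrogen sale nodes, and zero elsewhere. We write $d(u)=(d_\nu)_{\nu\in\mathcal V}$ with $d_\nu=\sum_i d_{i\nu}$. Every firm obeys the budget constraint

$$\int_0^T\sum_{\nu}d_{i\nu}\,dt\ge0. \tag{2.1}$$

**Objective.** Let $S_\nu=\sum_j s_{j\nu}$. With nonnegative demand coefficients $a_\nu,b_\nu\in L^\infty(0,T)$ and costs $\kappa_{i\nu}\ge0$, the profit is

$$f_i(u)=\int_0^T\Big[\sum_\nu s_{i\nu}(a_\nu-b_\nu S_\nu)-\sum_\nu\kappa_{i\nu}g_{i\nu}-\sum_\nu\kappa_{i\nu}c_{i\nu}\Big]dt.$$

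Each sum runs over the nodes at which the variable is defined.

### 2.3 Operational constraints

**Electricity network.** As in [1], each firm's generation equals its electricity sales plus its conversion, and the aggregate injections obey linear transmission limits. Together with the capacities, this says that $u(t)\in Z$ a.e., for a compact polytope $Z\ni0$.

**Gas network.** On each pipe, the ISO2 equations read

$$p_t+q_x=0,\qquad q_t+p_x=-F^e(p,q),\qquad F^e(p,q)=\beta_e\frac{q|q|}{p}+\gamma_ep. \tag{2.2}$$

Here $\beta_e>0$ is proportional to the friction factor, and $\gamma_e$ to the sine of the slope. A bounded initial state is given. At a node $\nu$, all adjacent pipes have the same pressure $p_\nu$, and the flows into them sum to $d_\nu$. We require, a.e.,

$$0<p_e^{\min}\le p^e\le p_e^{\max},\qquad q_e^{\min}\le q^e\le q_e^{\max}, \tag{2.3}$$

$$p_\nu^{\min}\le p_\nu\le p_\nu^{\max}. \tag{2.4}$$

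In the viscous model of [1], boundary pressures are additional decisions. For (2.2) they are determined by the flows, and only their bounds remain.

Put $r=p+q$ and $l=p-q$. Let $G^e(r,l)$ be a bounded Lipschitz function that equals $F^e/2$ on the box (2.3). We compute the state from

$$r_t+r_x=-2G^e(r,l),\qquad l_t-l_x=2G^e(r,l), \tag{2.5}$$

understood as integral equations along characteristics. Let $z^e_{\rm in}$ and $z^e_{\rm out}$ be the invariants that arrive at and leave $\nu$ along $e$. The node conditions become

$$p_\nu=\frac1{\deg\nu}\Big(d_\nu+\sum_e z^e_{\rm in}\Big),\qquad z^e_{\rm out}=2p_\nu-z^e_{\rm in}. \tag{2.6}$$

We use Borel representatives of all data.

**Lemma 2.1.** *For bounded $d$, the system (2.5)–(2.6) has a unique bounded solution with the given initial state. Moreover:*

*(a) Suppose a bounded pair has the same initial state and satisfies (2.6) and the integral equations on all characteristic segments with errors at most $\varepsilon$. Then it differs from the solution by at most $C\varepsilon$.*

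*(b) If $d^m\to d$ boundedly and a.e., then the states and nodal pressures converge a.e.*

*Proof.* On a time interval of length $t_0<\min_e\ell_e$, tracing characteristics backward meets a node at most once. Each value of $r$ or $l$ is therefore a linear combination of initial values, a value of $d$, and integrals of the $G^e$ over segments of length at most $t_0$. For small $t_0$, this defines a contraction in the supremum norm. Finitely many such steps give existence, uniqueness and (a).

For (b), enlarge the exceptional null set of times so that it is invariant under shifts by $\pm\ell_e$. Discard the characteristics that meet a node at one of these times. On the others, each Picard iterate converges pointwise by dominated convergence. The iterates approximate the solutions uniformly in $m$, which proves (b). ∎

By uniqueness, the validity of (2.3)–(2.4) does not depend on the choice of $G^e$.

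### 2.4 The overall model

Let $\mathfrak F$ be the set of profiles $u$ with values in $Z$ that satisfy (2.1) and whose state satisfies (2.3)–(2.4). A profile $\bar u\in\mathfrak F$ is a *generalized Nash equilibrium* if $f_i(v_i,\bar u_{-i})\le f_i(\bar u)$ for all $i$ and all $(v_i,\bar u_{-i})\in\mathfrak F$. It is a *normalized equilibrium* if

$$\Psi(\bar u,v):=\sum_i\big(f_i(v_i,\bar u_{-i})-f_i(\bar u)\big)\le0\qquad\text{for all }v\in\mathfrak F.$$

A unilateral deviation changes $f_i$ by the same amount as the concave potential

$$\Phi(u)=\sum_if_i(u)+\frac12\int_0^T\sum_\nu b_\nu\Big(S_\nu^2-\sum_is_{i\nu}^2\Big)dt.$$

Thus every maximizer of $\Phi$ on $\mathfrak F$ is a generalized Nash equilibrium.

**Remark 2.2.** If friction is linearized, $\mathfrak F$ is convex and weakly compact in $L^2$. If it is nonempty, a maximizer of $\Phi$ exists, and its first-order condition makes it a normalized equilibrium. The failure below is therefore due to the nonlinearity. We use measurable decisions because pointwise bounds give no weak compactness in the space $H^1$ chosen in [1]. The nonexistence result covers both classes.

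## 3 Nonexistence of an equilibrium

### 3.1 Assumptions

**Assumption 3.1.**

*(i) (Gas network)* There is one pipe $[0,\ell]$, with a PtG node at $0$ and a sale node at $\ell$. Efficiencies are normalized to one. The initial state $(\bar p(x),\bar q)$ is stationary, and

$$0<\bar q<\bar p(x),\qquad \gamma\,\bar p(x)<\beta\bar q\qquad\text{on }[0,\ell].$$

*(ii) (State constraints)* We have $q^{\min}=0$, $q^{\max}>2\bar q$, $0<p^{\min}<\min\bar p-\bar q$ and $p^{\max}>\max\bar p+\bar q$. The nodal bounds are those of the pipe, except that the upper bound at the outlet is

$$P:=\bar p(\ell)+\bar q.$$

We also allow $p^{\max}=P$, so that nodal and pipe bounds coincide, if the pipe descends steeply enough that

$$F(\bar p(\ell),\bar q)+F(\bar p(\ell)-\bar q,2\bar q)<0. \tag{3.1}$$

*(iii) (Agents)* Of the $N$ firms, $n\ge1$ trade hydrogen. Each of these has hydrogen sales capacity $2\bar q/n$, conversion capacity $3\bar q/n$, and the same cost $\kappa>0$ of generating and converting one unit. The other firms, if any, trade only electricity.

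*(iv) (Power grid)* There is one renewable generation node. Generation capacities and transmission limits are large enough never to bind. Electricity demand is arbitrary.

The slope condition in (i) holds for all level and descending pipes. The value $P$ is the pressure produced by an instantaneous closure of the outlet. Continued stationary operation is feasible, so $\mathfrak F\ne\emptyset$.

**Theorem 3.2.** *Let Assumption 3.1 hold and let $T>0$. There is a nonempty open set of pairs $(a,b)\in C^1([0,T])^2$ of strictly positive hydrogen demand coefficients for which:*

*(a) the game has no normalized equilibrium;*

*(b) if $n=1$, the game has no generalized Nash equilibrium.*

*Both statements remain true if decisions are restricted to $H^1(0,T)$ and must match the initial flow at $t=0$.*

We first reduce the game to a control problem near the outlet. We then derive a maximum principle and show that no control satisfies it.

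Throughout this section, $G$ is smooth and compactly supported, and equals $\frac12(\beta q^2/p+\gamma p)$ near the box (2.3). Put $\sigma=2\bar q$ and

$$k(v)=G(P,P-2v)=\frac{\beta v^2}{2(P-v)}+\frac{\gamma(P-v)}2,\qquad 0\le v\le\sigma.$$

Write $k_0=k(0)$, $\bar k=k(\bar q)$ and $k_1=k(\sigma)$. Assumption 3.1(i) gives

$$k''>0,\qquad k_0<\bar k<k_1,\qquad 2\bar k<k_0+k_1. \tag{3.2}$$

### 3.2 Solutions to the PDE near the outlet

From now on, $s$ and $c$ denote total hydrogen sales and total conversion. The $l$-characteristic leaving the outlet at time $\alpha$ meets the $r$-characteristic arriving there at time $t\ge\alpha$. They meet at position $\ell-(t-\alpha)/2$ and time $(t+\alpha)/2$. Let $R(\alpha,t)$ and $L(\alpha,t)$ be the values of $r$ and $l$ at that point.

For $h<\min\{\ell,T\}$, the triangle $\Delta_h=\{0\le\alpha\le t\le h\}$ is not influenced by the inlet. On it,

$$\begin{aligned}
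R(\alpha,t)&=\bar p(\ell-t/2)+\bar q-\int_0^\alpha G(R,L)(\alpha',t)\,d\alpha',\\
L(\alpha,t)&=y(\alpha)-2s(\alpha)+\int_\alpha^tG(R,L)(\alpha,t')\,dt',
\end{aligned}\tag{3.3}$$

where $y(t):=R(t,t)$. The delivery pressure is $y-s$, and $y(0)=P$.

**Lemma 3.3.** *There is $h_0\in(0,\min\{\ell,T\})$ such that the following hold, uniformly in $h\le h_0$ and $s:[0,h]\to[0,\sigma]$.*

*(a) The functions $R$ and $y$ are Lipschitz, and*

$$R=P+O(h),\qquad L=P-2s(\alpha)+O(h),$$

$$R_t=\bar k+O(h),\qquad y'=\bar k-k(s)+O(h).$$

*(b) We have $R\ge L$. Under (3.1), $R+L$ decreases in $t$.*

*(c) Let $\mathfrak s(\alpha,Y)$ be Borel in $\alpha$, $1$-Lipschitz in $Y$, and bounded at $Y=P$. Then (3.3) with the feedback $\tilde s(\alpha)=\mathfrak s(\alpha,\tilde y(\alpha))$ has a unique solution. It satisfies $\tilde y=P+O(h)$ and*

$$\sup|\tilde R-R|\le C\int_0^h|\mathfrak s(\alpha,y(\alpha))-s(\alpha)|\,d\alpha.$$

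*Proof.* The first two estimates follow from the boundedness of $G$. So does the Lipschitz continuity of $L$ in $t$ and of $R$ in $\alpha$. Gronwall's inequality in $\alpha$ then makes $R$ Lipschitz in $t$. The integral in the first line of (3.3) consequently has Lipschitz constant $O(h)$ in $t$. Since $\bar p'=-F(\bar p,\bar q)$, we obtain $R_t=\bar k+O(h)$. The formula for $y'$ follows from

$$y(t')-y(t)=R(t,t')-R(t,t)-\int_t^{t'}G(R,L)(\alpha,t')\,d\alpha.$$

For (b), note that $R-L=2s\ge0$ at $t=\alpha$. Wherever $|R-L|$ is small, $(R-L)_t$ is close to $\bar k-k_0>0$. Hence $R-L$ cannot become negative. Also $(R+L)_t\le\bar k+k_1+O(h)$, which is negative under (3.1).

In (c), the contraction argument of Lemma 2.1 applies. Let $e=|\mathfrak s(\cdot,y)-s|$ and $\rho=\sup|\tilde R-R|$. Gronwall's inequality in $t$ gives

$$|\tilde L-L|(\alpha,t)\le C(\rho+e(\alpha)). \tag{3.4}$$

Thus $\rho\le Ch\rho+C\int_0^h e$, and the claim follows for small $h_0$. ∎

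### 3.3 Reduction to a control problem

**Demand curves.** Fix smooth nonnegative functions $\phi,B,\psi$ on $[0,\infty)$ with these properties:

- $\phi$ is positive exactly on $(1,2)$, and $\phi\le\kappa/2$;
- $B$ is positive exactly on $(2,\infty)$, and constant on $[3,\infty)$;
- $\psi=1$ on $[0,1]$, and $\psi=0$ on $[2,\infty)$.

For $j\in\{0,1\}$, let $G_r^j$ and $G_l^j$ be the partial derivatives of $G$ at $(P,P-2j\sigma)$. Define

$$\begin{aligned}
&\lambda_*=\tfrac12\int_1^2\phi, &&K=G_r^0k_1-G_r^1k_0+(G_l^1-G_l^0)(\bar k-k_0-k_1),\\
&w_0=\lambda_*\frac{k_1-k_0}{\sigma}, &&D=\big(w_0-\lambda_*k'(0)\big)(k_1-\bar k),\qquad w_1=\frac{D/2-\lambda_*K}{\sigma}.
\end{aligned}\tag{3.5}$$

By (3.2), $D>0$. For small $\tau>0$, put $h=3\tau$ and

$$w_\tau(t)=\tau(w_1t-w_0)\psi(t/\tau)-\phi(t/\tau)+2\bar qB(t/\tau),\qquad b_\tau(t)=B(t/\tau).$$

Let $\mathcal D_\tau$ be the set of pairs $(a,b)$ with $b>0$ such that

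$$w:=a-\kappa,\qquad \hat b:=\frac{n+1}{2n}\,b$$

satisfy $\|w-w_\tau\|_{C^1}+\|\hat b-b_\tau\|_{C^1}<\tau^2$. This set is open and nonempty, and $a>0$ on it for small $\tau$. We will prove Theorem 3.2 for $\mathcal D_\tau$ with $\tau$ small. All $O(\cdot)$ terms below are uniform in $(a,b)\in\mathcal D_\tau$ and in the control.

**The reduced problem.** With $\pi(t,v)=w(t)v-\hat b(t)v^2$, consider

$$\max_s\ J(s):=\int_0^h\pi(t,s(t))\,dt\qquad\text{subject to (3.3) and}\quad(y-P)_+\le s\le\sigma. \tag{3.6}$$

**Lemma 3.4.** *Let $\tau$ be small and $(a,b)\in\mathcal D_\tau$. If one of the equilibria named in Theorem 3.2 exists, then (3.6) has a maximizer.*

*Proof.* **Aggregation.** For feasible totals $(s,c)$, set

$$\Pi(s,c)=\int_0^T(as-\hat bs^2-\kappa c)\,dt.$$

Let the equilibrium $\bar u$ have totals $(\bar s,\bar c)$. Form $v\in\mathfrak F$ by dividing $(s,c)$ equally among the $n$ traders, keeping electricity sales fixed and adjusting generation. Direct expansion gives

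$$\Psi(\bar u,v)=\Pi(s,c)-\Pi(\bar s,\bar c)+\frac{n-1}{2n}\int_0^Tb(s-\bar s)^2dt. \tag{3.7}$$

For $n=1$, this deviation is unilateral. In both cases of the theorem, $(\bar s,\bar c)$ therefore maximizes $\Pi$.

The restriction of any feasible $s$ to $[0,h]$ is admissible in (3.6), and (2.1) gives

$$\Pi(s,c)\le J(s)+\int_h^T\frac{w^2}{4\hat b}\,dt. \tag{3.8}$$

It suffices to extend every admissible $s$ to a feasible pair with equality in (3.8).

**Extension.** On $(h,T]$, put $s=w/(2\hat b)=\bar q+O(\tau^2)$. We choose the injection so that it absorbs the wave sent from the outlet.

Let $\bar r=\bar p+\bar q$. Set $\tilde q=\bar q$ on the $l$-characteristics issuing from $t=0$. On the one that leaves the outlet at time $\alpha$, let $\tilde q$ solve

$$\frac{d\tilde q}{dt}=G(\bar r,\bar r-2\bar q)-G(\bar r,\bar r-2\tilde q)$$

with initial value $s(\alpha)$. By Assumption 3.1(i), the right-hand side is concave in $\tilde q\in[0,\sigma]$, positive at $0$, and zero at $\bar q$. Hence $\tilde q$ moves monotonically toward $\bar q$.

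Outside the strip $0\le\alpha\le h$, we have $\tilde q=\bar q+O(\tau^2)$. In the strip, a characteristic travels for a time at least $(h_0-h)/2$ before it leaves $\Delta_{h_0}$. Consequently $\tilde q\ge q_*>0$ outside $\Delta_{h_0}$, with $q_*$ independent of $s$ and of small $\tau$.

Define $c(t)=\tilde q(0,t)+\mu t$, where $\mu=O(\tau)$ is determined by $\int_0^Tc=\int_0^Ts$. Then $0\le c\le3\bar q$, and equality holds in (3.8).

The pair $(\bar r,\bar r-2\tilde q)$ satisfies the $l$-equation and the outlet condition exactly. It satisfies the inlet condition up to $O(\tau)$. The same is true of the integrated $r$-equation, since an $r$-characteristic crosses the strip in time at most $h/2$. By Lemma 2.1(a), the state obeys

$$q=\tilde q+O(\tau),\qquad p=\bar r-\tilde q+O(\tau).$$

Thus $q\ge0$ outside $\Delta_{h_0}$, and Lemma 3.3(b) gives $q\ge0$ inside. The delivery pressure is at most $P$ on $[0,h]$ by admissibility, and equals $P-\bar q+O(\tau)$ afterward. The other bounds follow from the strict inequalities in Assumption 3.1(ii).

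The option $p^{\max}=P$ needs one more check. Here $\bar k<0$, so the solution $\bar p$ of the autonomous stationary equation increases, and $\bar r\le P$. Hence $p\le P-q_*+O(\tau)$ outside $\Delta_{h_0}$. Inside, $p\le P$ follows from Lemma 3.3(b).

**Decisions in $H^1$.** Given an admissible $s$, choose Lipschitz functions $v_m:[0,h]\to[0,\sigma]$ with $v_m\to s$ in $L^1$, $v_m(0)=\bar q$ and $v_m(h)=w(h)/(2\hat b(h))$. By Lemma 3.3, the feedbacks $\max\{v_m,(Y-P)_+\}$ generate admissible Lipschitz controls converging to $s$ in $L^1$. Their extensions are Lipschitz and match the initial flow. Hence the supremum of $\Pi$ is unchanged by the restriction to $H^1$, and the same conclusion follows. ∎

### 3.4 A maximum principle

Suppose that $s$ maximizes (3.6). Put

$$s^0=(y-P)_+,\qquad s^1=\sigma,\qquad \chi=\mathbf 1_{\{s\le\bar q/2\}}\mathbf 1_{\{y>P\}}.$$

Write $\pi_v(t)=w(t)-2\hat b(t)s(t)$, and evaluate $G_r,G_l$ at $(R,L)$. Define the adjoint pair $(\Lambda,M)$ on $\Delta_h$ by

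$$\begin{aligned}
\Lambda_\alpha&=G_r\,(\Lambda+M),&\qquad \Lambda(t,t)&=-\chi(t)\pi_v(t)-(1-2\chi(t))M(t,t),\\
M_t&=-G_l\,(\Lambda+M),& M(\alpha,h)&=0.
\end{aligned}\tag{3.9}$$

In integral form, this linear system is a contraction for small $\tau$. Its solution satisfies

$$M=O(\tau),\qquad \Lambda(\alpha,t)=-\chi(t)\pi_v(t)+O(\tau). \tag{3.10}$$

For a trial value $v$, let $L^v(\alpha,\cdot)$ solve $L^v_t=G(R,L^v)$ with $L^v(\alpha,\alpha)=y(\alpha)-2v$. Define

$$H(\alpha,v)=\pi(\alpha,v)+\int_\alpha^h\Lambda\,G(R,L^v)(\alpha,t)\,dt.$$

The integral measures the value of the friction caused by selling at rate $v$ at time $\alpha$.

We will twice use the following consequence of Fubini's theorem. If $X$ is bounded, Borel, and Lipschitz in $\alpha$ uniformly in $t$, then $\int_\alpha^hX(\alpha,t)\,dt$ is Lipschitz, and

$$\frac{d}{d\alpha}\int_\alpha^hX(\alpha,t)\,dt=-X(\alpha,\alpha)+\int_\alpha^hX_\alpha(\alpha,t)\,dt\qquad\text{a.e.} \tag{3.11}$$

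**Lemma 3.5.** *For small $\tau$ and a.e. $\alpha$, the value $s(\alpha)$ maximizes $H(\alpha,\cdot)$ on $[s^0(\alpha),\sigma]$.*

*Proof.* Otherwise, there are a rational $\theta\in[0,1]$ and $\rho>0$ such that $v=(1-\theta)s^0+\theta\sigma$ satisfies $H(\alpha,v)\ge H(\alpha,s)+\rho$ on a set of positive measure. Take a subset $E$ of measure $\varepsilon$ and use the feedback

$$\mathfrak s(\alpha,Y)=\begin{cases}\max\{v(\alpha),(Y-P)_+\},&\alpha\in E,\\[2pt]
s(\alpha)+\mathbf 1_{\{s(\alpha)\le\bar q/2\}}\big[(Y-P)_+-s^0(\alpha)\big],&\alpha\notin E.\end{cases}$$

Since $\tilde y=P+O(\tau)$, the resulting control is admissible. Denote differences from the optimal quantities by $\delta$. Lemma 3.3(c) and (3.4) give $\delta R=O(\varepsilon)$ everywhere, and $\delta s,\delta L=O(\varepsilon)$ for $\alpha\notin E$.

The function $Q(\alpha)=\int_\alpha^h\Lambda\,\delta R\,dt$ vanishes at $0$ and $h$. Hence $\delta J=\int_0^h(\delta\pi-Q')\,d\alpha$. By (3.11),

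$$\delta\pi-Q'=\delta\pi+\Lambda(\alpha,\alpha)\delta y+\int_\alpha^h(\Lambda\,\delta G-\Lambda_\alpha\,\delta R)\,dt.$$

On $E$, this equals $H(\alpha,v)-H(\alpha,s)+O(\varepsilon)$.

Off $E$, we use $\delta L_t=\delta G$ and integrate $M\,\delta L_t$ by parts. The last integral becomes

$$M(\alpha,\alpha)(\delta y-2\delta s)+\int_\alpha^h(\Lambda+M)(\delta G-G_r\delta R-G_l\delta L)\,dt.$$

Taylor's formula and the boundary condition in (3.9) give

$$\delta\pi-Q'=\big(\pi_v-2M(\alpha,\alpha)\big)(\delta s-\chi\,\delta y)+O(\varepsilon^2).$$

The factor $\delta s-\chi\,\delta y$ is $O(\varepsilon)$. It vanishes unless $s\le\bar q/2$ and $|y-P|\le C\varepsilon$. By Lemma 3.3(a), $y'>0$ a.e. where $s\le\bar q/2$, whereas $y'=0$ a.e. on $\{y=P\}$. The measure of the exceptional set therefore tends to zero with $\varepsilon$. We obtain $\delta J\ge\rho\varepsilon-o(\varepsilon)>0$, a contradiction. ∎

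### 3.5 Proof of nonexistence

*Proof of Theorem 3.2.* Suppose that (3.6) has maximizers for a sequence $\tau\to0$, with data in $\mathcal D_\tau$. By Lemma 3.4, it suffices to derive a contradiction. All limits below refer to this sequence.

Put $\lambda(\alpha)=\int_\alpha^h\Lambda(\alpha,t)\,dt=O(\tau)$. We have $R=P+O(\tau)$, and $L^v=P-2v+O(\tau)$ in $C^2$ with respect to $v$. Therefore

$$H(\alpha,v)=\pi(\alpha,v)+\lambda(\alpha)k(v)+O(\tau^2)\qquad\text{in }C^2([0,\sigma]). \tag{3.12}$$

**Behavior after time $\tau$.** Apply Lemma 3.5 with the comparison values $s^0=O(\tau)$ and $\bar q$. This gives

$$\phi(t/\tau)\,s\le C\tau\quad\text{on }(\tau,2\tau),\qquad B(t/\tau)(s-\bar q)^2\le C\tau\quad\text{on }(2\tau,3\tau).$$

Outside a set of measure $o(\tau)$, we thus have $s=o(1)$ on the first interval and $s=\bar q+o(1)$ on the second. On $[0,\tau]$, we have $\pi_v=O(\tau)$. By (3.10) and Lemma 3.3(a), uniformly,

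$$\lambda(\alpha)=\int_\tau^{2\tau}\phi(t/\tau)\mathbf 1_{\{y>P\}}\,dt+o(\tau)\qquad(0\le\alpha\le\tau), \tag{3.13}$$

$$y(t)=y(\tau)+(\bar k-k_0)(t-\tau)+o(\tau)\qquad(\tau\le t\le2\tau).$$

After passing to a subsequence, $\lambda/\tau$ converges uniformly on $[0,\tau]$ to a constant $\lambda_\infty\ge0$. We record two implications:

$$\begin{aligned}
\|s\|_{L^\infty(0,\tau)}\to0&\quad\Longrightarrow\quad\lambda_\infty=2\lambda_*,\\
\|s-\sigma\|_{L^\infty(0,\tau)}\to0&\quad\Longrightarrow\quad\lambda_\infty=0.
\end{aligned}\tag{3.14}$$

In the first case, $y>P$ on $[\tau,2\tau]$. In the second, (3.2) gives $y-P\le(2\bar k-k_0-k_1)\tau+o(\tau)<0$ there. Both conclusions now follow from (3.13).

**The valve is at one of its bounds.** On $[0,\tau]$, the function $H/\tau$ converges in $C^2([0,\sigma])$ to the convex function $-w_0v+\lambda_\infty k(v)$. Its values at $\sigma$ and $0$ differ by $(\lambda_\infty-\lambda_*)(k_1-k_0)$.

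If $\lambda_\infty<\lambda_*$, its only maximizer is $0$. If $\lambda_\infty>\lambda_*$, its only maximizer is $\sigma$. By Lemma 3.5, each alternative contradicts (3.14). Hence

$$\lambda_\infty=\lambda_*. \tag{3.15}$$

For small $\tau$, the function $H(\alpha,\cdot)$ is then strictly convex when $\alpha\le\tau$. Thus $s\in\{s^0,s^1\}$ a.e. on $[0,\tau]$. Define the switching function

$$W(\alpha)=H(\alpha,s^1)-H(\alpha,s^0(\alpha)).$$

Lemmas 3.3(a) and 3.5 imply, a.e. on $[0,\tau]$,

$$s=s^1\ \Rightarrow\ W\ge0,\ y'<0;\qquad\quad s=s^0\ \Rightarrow\ W\le0,\ y'>0. \tag{3.16}$$

In particular, $y\ne P$ a.e. on $[0,\tau]$.

**Derivative of the switching function.** Put $\chi_0=\mathbf 1_{\{y>P\}}$ and $\chi_1=0$, so that $(s^j)'=\chi_jy'$. Set

$$\vartheta_j=\chi_jw+(1-2\chi_j)\lambda G_l^j,\qquad j\in\{0,1\}.$$

By Gronwall's inequality, $L^{s^j(\alpha)}(\alpha,t)$ is Lipschitz in $\alpha$, uniformly in $t$ and $\tau$. Hence $W$ is Lipschitz.

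Consider a.e. $\alpha\in[0,\tau]$, and let $i\in\{0,1\}$ be the index with $s(\alpha)=s^i(\alpha)$. The state equations, the integral equation for $L^{s^j}$, and (3.9) give

$$\begin{aligned}
&y'=\bar k-k_i+O(\tau), &&R_\alpha=-k_i+O(\tau),\\
&\Lambda_\alpha=G_r^i\Lambda+O(\tau), &&\partial_\alpha\big[L^{s^j(\alpha)}\big]=(1-2\chi_j)y'-k_j+O(\tau),\\
&M(\alpha,\alpha)=\lambda G_l^i+O(\tau^2), &&\Lambda(\alpha,\alpha)=-\vartheta_i+O(\tau^2).
\end{aligned}$$

On this interval, $\hat b$ and $\hat b'$ are $O(\tau^2)$. Formula (3.11) yields

$$\begin{aligned}
\frac d{d\alpha}H(\alpha,s^j)={}&w's^j+\vartheta_j\bar k-\lambda G_l^jk_j\\
&+\big[\vartheta_ik_j-\vartheta_jk_i+\lambda(G_r^ik_j-G_r^jk_i)\big]+O(\tau^2).
\end{aligned}$$

The bracket is antisymmetric in $i$ and $j$. The difference of its values at $j=1$ and $j=0$ is therefore the same for both values of $i$. Using $k'(0)=-2G_l^0$, we find

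$$W'=\sigma w'+\lambda K+\mathbf 1_{\{y>P\}}\big(w+\lambda k'(0)\big)(k_1-\bar k)+O(\tau^2).$$

Now insert $w=-\tau w_0+O(\tau^2)$, $w'=\tau w_1+O(\tau^2)$ and $\lambda=\tau\lambda_*+o(\tau)$. The definitions (3.5) give, uniformly,

$$W'=\frac{D\tau}2\operatorname{sign}(P-y)+o(\tau)\qquad\text{a.e. on }[0,\tau]. \tag{3.17}$$

**The contradiction.** By (3.16) and (3.17),

$$\big(W(P-y)\big)'=W'(P-y)-Wy'>0\qquad\text{a.e. on }[0,\tau].$$

Since $y(0)=P$, the product $W(P-y)$ is positive on $(0,\tau]$. Thus $W$ has constant sign there. Either $s=s^0$ a.e. or $s=\sigma$ a.e. on $[0,\tau]$, and one alternative holds along a subsequence. Then (3.14) gives $\lambda_\infty\in\{0,2\lambda_*\}$, contradicting (3.15). ∎

**Remark 3.6.** Approximate equilibria for these data must oscillate. Suppose $u^m\in\mathfrak F$ and $\sup_{v\in\mathfrak F}\Psi(u^m,v)\to0$. By (3.7) and the extension in Lemma 3.4, the total sales form a maximizing sequence for (3.6). An $L^1$ accumulation point would be a maximizer, by Lemma 3.3(c). Helly's theorem therefore shows that their total variation tends to infinity.

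## 4 Existence after perturbation or relaxation

We return to the general model of Section 2.

### 4.1 Existence for generic tariffs

A *tariff* is a function $\zeta\in C([0,T];\mathbb R^{\mathcal V})$, of either sign. It charges firm $i$ the amount $\int_0^T\sum_\nu\zeta_\nu d_{i\nu}\,dt$.

**Theorem 4.1.** *Suppose $\mathfrak F\ne\emptyset$. The tariffs for which a generalized Nash equilibrium exists contain a dense $G_\delta$ subset of $C([0,T];\mathbb R^{\mathcal V})$.*

*Proof.* Norms and scalar products below are those of $L^2$. The potential is now $\Phi_\zeta(u)=\Phi(u)-\langle\zeta,d(u)\rangle$. Call $u\in\mathfrak F$ a $\rho$-maximizer if its value is within $\rho$ of the supremum over $\mathfrak F$.

Let $O_m$ be the set of tariffs $\zeta$ for which, for some $\rho>0$, the injections of all $\rho$-maximizers of $\Phi_\zeta$ form a set of diameter less than $1/m$. This set is open. Indeed, if $|\Phi_{\zeta'}-\Phi_\zeta|\le\rho/4$ on $\mathfrak F$, every $\rho/2$-maximizer for $\zeta'$ is a $\rho$-maximizer for $\zeta$.

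To prove density, fix $\zeta_0$ and $\varepsilon,\rho>0$. Let $u^*$ be a $\rho$-maximizer of $\Xi=\Phi_{\zeta_0}+\varepsilon\|d(\cdot)\|^2$. Choose a continuous $d^\circ$ that obeys the same capacity bounds as $d(u^*)$ and satisfies $\varepsilon\|d(u^*)-d^\circ\|^2\le\rho$. For $\zeta=\zeta_0-2\varepsilon d^\circ$,

$$\Phi_\zeta(u)=\Xi(u)-\varepsilon\|d(u)-d^\circ\|^2+\varepsilon\|d^\circ\|^2.$$

Comparison with $u^*$ shows that every $\rho$-maximizer of $\Phi_\zeta$ satisfies $\varepsilon\|d(u)-d^\circ\|^2\le3\rho$. Thus $\zeta\in O_m$ if $\rho/\varepsilon$ is small, while $\sup|\zeta-\zeta_0|\le C\varepsilon$. By Baire's theorem, $\bigcap_mO_m$ is dense.

For $\zeta$ in this intersection, the injections of any maximizing sequence are Cauchy. Along a subsequence, they converge a.e. and the profiles converge weakly. The limit satisfies the state constraints by Lemma 2.1(b), and the other constraints by convexity. Since $\Phi_\zeta$ is concave and continuous, the limit maximizes it and is an equilibrium. ∎

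In Theorem 3.2(b), existence is thus restored by tariffs that are arbitrarily small in the uniform norm. No sufficiently small $C^1$ change of the demand achieves this.

### 4.2 Existence of relaxed equilibria

Assume that the ratios $\ell_e/\ell_{e'}$ are rational. We choose the unit of time so that all $\ell_e$ are integers, and take $G^e=F^e/2$ on a neighborhood of the box (2.3).

A *relaxed profile* is a Borel function $u(t,\omega)\in Z$. The variable $\omega$ is uniformly distributed on $(0,1)$ and represents the phase of a fast oscillation. The state solves

$$\begin{aligned}
(\partial_t+\partial_x)\,r(\omega)&=-2\int_0^1G^e\big(r(\omega),l(\omega')\big)\,d\omega',\\
(\partial_t-\partial_x)\,l(\omega)&=\phantom{-}2\int_0^1G^e\big(r(\omega'),l(\omega)\big)\,d\omega'.
\end{aligned}\tag{4.1}$$

The initial condition and (2.6) hold for each $\omega$. The contraction argument of Lemma 2.1 gives a unique bounded solution.

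Profits, the potential and the budgets (2.1) are averaged over $\omega$. A relaxed profile is *feasible* if the averaged budgets hold, (2.4) holds for a.e. $(t,\omega)$, and $(r(\omega),l(\omega'))$ satisfies (2.3) for a.e. $(x,t,\omega,\omega')$. A *relaxed equilibrium* is a feasible relaxed profile from which no firm has a profitable feasible deviation $v_i(t,\omega)$.

Call an ordinary profile *$\varepsilon$-feasible* if it takes values in $Z$ and violates (2.1), (2.3) and (2.4) by at most $\varepsilon$.

To define convergence, extend profiles by zero after $T$ and stack them as

$$U(\xi)=\big(u(\xi+j)\big)_{0\le j<\lceil T\rceil}\in\mathcal Z:=Z^{\lceil T\rceil},\qquad 0\le\xi<1.$$

For a relaxed profile, let $\mu_\xi$ be the law of $U(\xi,\cdot)$. Extend $U$ and $\mu$ periodically in $\xi$. Ordinary profiles $u^m$ *converge* to $u$ if $U^m$ generates the Young measure $\mu$, that is,

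$$\int_0^1\varphi(\xi,U^m(\xi))\,d\xi\to\int_0^1\!\!\int_{\mathcal Z}\varphi(\xi,v)\,d\mu_\xi(v)\,d\xi\qquad\text{for all }\varphi\in L^1(0,1;C(\mathcal Z)). \tag{4.2}$$

Profits, the potential and the budgets are continuous under this convergence.

We use two standard facts [12, Chapter IV]. Every sequence of measurable $\mathcal Z$-valued functions has a subsequence that generates a Young measure. Every Young measure $\mu$ is generated by a sequence with $U^m(\xi)\in\operatorname{supp}\mu_\xi$ a.e. We also recall that every measurable family of probability measures on $\mathcal Z$ is the family of laws of a jointly measurable function of $(\xi,\omega)$.

**Theorem 4.2.** *Let the pipe lengths be commensurable.*

*(a) A relaxed profile is feasible if and only if it is the limit of $\varepsilon_m$-feasible ordinary profiles with $\varepsilon_m\to0$.*

*(b) If $\mathfrak F\ne\emptyset$, a relaxed equilibrium exists. It can be chosen as a limit of $\varepsilon_m$-feasible ordinary profiles from which no firm gains more than $\varepsilon_m$ by an $\varepsilon_m$-feasible deviation, where $\varepsilon_m\to0$.*

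*Proof.* **Convergence of the states.** Let $u^m\to u$. In (4.1), regard the functions of $\omega'$ as given. The equations then become ordinary differential equations along characteristics, joined by (2.6).

Since the lengths are integers, $r(x,t,\omega)$ involves decisions only at times congruent to $t-x$ modulo $1$. Likewise, $l(x,t,\omega)$ involves only times congruent to $t+x$. Hence

$$r=\mathcal R\big(x,t;U(t-x,\omega)\big),\qquad l=\mathcal L\big(x,t;U(t+x,\omega)\big).$$

The functions $\mathcal R$ and $\mathcal L$ are bounded and Borel. They are uniformly Lipschitz in the last argument and along their respective characteristics. Put

$$\tilde r^m=\mathcal R\big(x,t;U^m(t-x)\big),\qquad \tilde l^m=\mathcal L\big(x,t;U^m(t+x)\big).$$

This pair satisfies the initial and node conditions for $u^m$ exactly.

Consider a segment of the characteristic $t-x=t_0$, parametrized by $\xi=t+x$, and let $z(\xi)$ be the value of $\tilde r^m$ on it. Up to sign, the error in the integrated $r$-equation is

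$$\int_{\xi_1}^{\xi_2}\Big[\varphi(\xi,U^m(\xi))-\int_{\mathcal Z}\varphi(\xi,v)\,d\mu_\xi(v)\Big]d\xi,$$

where

$$\varphi(\xi,v)=G^e\Big(z(\xi),\mathcal L\big(\tfrac{\xi-t_0}2,\tfrac{\xi+t_0}2;v\big)\Big).$$

The functions $z$ are uniformly bounded and uniformly Lipschitz. The second argument of $G^e$ is uniformly Lipschitz in $t_0$. By the Arzelà–Ascoli theorem, the integrands $\mathbf 1_{[\xi_1,\xi_2]}\varphi$ form a relatively compact subset of $L^1(\mathbb R;C(\mathcal Z))$, with supports in a fixed interval.

The convergence (4.2) is uniform on such sets. Thus the error tends to zero uniformly over all segments. The $l$-equation is treated in the same way. By Lemma 2.1(a), the states of $u^m$ satisfy

$$\sup\big(|r^m-\tilde r^m|+|l^m-\tilde l^m|\big)\to0. \tag{4.3}$$

**Proof of (a).** The variables $t-x$ and $t+x$ are independent coordinates. Testing with product functions shows that $(U^m(t-x),U^m(t+x))$ generates $\mu_{t-x}\otimes\mu_{t+x}$.

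Suppose that $u^m$ is $\varepsilon_m$-feasible. Integrate the distance of $(\tilde r^m,\tilde l^m)$ from the box (2.3), and pass to the limit using (4.3). This proves the relaxed form of (2.3). The nodal bounds follow in the same way from (4.2) and (4.3), and the budgets from (4.2).

Conversely, let $u$ be feasible. By continuity in $v$, the state bounds hold for a.e. $(x,t)$ on the whole of $\operatorname{supp}\mu_{t-x}\times\operatorname{supp}\mu_{t+x}$. The nodal bounds hold on $\operatorname{supp}\mu_t$ for a.e. $t$. Choose a generating sequence with values in these supports. Then $(\tilde r^m,\tilde l^m)$ satisfies all state bounds exactly, and (4.2)–(4.3) make $u^m$ asymptotically feasible.

**Proof of (b).** Let $V(\varepsilon)$ be the supremum of $\Phi$ over the $\varepsilon$-feasible profiles. Choose a $1/m$-feasible $u^m$ with $\Phi(u^m)\ge V(1/m)-1/m$. By the potential property, no $1/m$-feasible unilateral deviation gains more than $1/m$.

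A subsequence converges to a relaxed profile $\bar u$, which is feasible by (a). It satisfies $\Phi(\bar u)=\lim_{\varepsilon\downarrow0}V(\varepsilon)$. Again by (a), this limit bounds the potential of every feasible relaxed profile. Hence $\bar u$ maximizes the averaged potential and is a relaxed equilibrium. ∎

## 5 Conclusion

The existence theory for linearized gas markets does not carry over to ISO2. Normalized equilibria fail to exist on a single pipe, for every horizon and for an open set of demand curves, under the capacities and bounds of Assumption 3.1. An existence theorem for such equilibria must therefore restrict the data or the decisions, or change the solution concept. Generic tariffs restore generalized Nash equilibria, and on networks with commensurable lengths the system (4.1) describes what oscillating strategies achieve in the limit.

Three questions remain open. When two or more firms share the pipe, Theorem 3.2 excludes normalized equilibria only, and we do not know whether other generalized Nash equilibria always exist. The oscillations in our construction occupy a short interval, and we have not estimated how much profit they can generate over a day. Finally, for incommensurable lengths, a relaxation would have to record correlations over a dense group of time shifts.
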